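\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^2}
\newcommand{\SE}{\mathrm{SE}(3)}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\mathrm d}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{definition}
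\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\title[Stokes swimmers with one length-changing link]{Gait controllability of deformable Stokes swimmers with one length-changing link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A body with a single reciprocal deformation cannot swim at zero Reynolds number. We consider a smooth body of arbitrary shape, with an arbitrary non-trivial one-parameter deformation that leaves a patch of its surface rigid, and we mount on the patch one straight link of controlled length. For almost every base point and direction of the link, and for every sufficiently small radius, the resulting system with two controls is gait controllable and totally controllable in $\mathrm{SE}(3)$. The fluid obeys the full three-dimensional Stokes equations, and the link may stretch, slide, grow at the tip, or be telescopic. If the deformation and the patch are real-analytic, the result holds for all geometrically admissible radii outside a discrete set, and with arbitrarily small strokes.
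\end{abstract}

\maketitle

\section{Introduction}

Purcell's Scallop Theorem \cite{Purcell} states that a swimmer whose shape moves back and forth along an interval makes no progress in a Stokes fluid. At least one more shape parameter has to be added. The theorem does not say which one, and a poor choice may leave the swimmer confined to a line or a plane. Minimal swimmers are therefore usually studied one at a time: a geometry is chosen, the hydrodynamics is approximated, and a determinant of Lie brackets is computed.

Gidoni, Morandotti, and Zoppello \cite{GMZ} proposed a change of length as the additional ingredient. They observed that the visible shape of a link does not determine the velocity of its material points, and they distinguished four mechanisms: stretching, sliding, growth at the tip, and telescopic extension. For each of them they proved that a planar two-link swimmer, described by Resistive Force Theory, is \emph{gait controllable}: it can reach any position and recover its initial shape. Their sliding model has two controls and the others have three. Extensible filaments have also been studied within local drag theory in \cite{PL,IMH,MNHI}, and the propulsion of a scallop along its axis by a modulation of its drag is considered in \cite{Hayakawa}.

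These results suggest a general question. Does a change of length cure only the two-link swimmer, or is it a remedy for reciprocal swimmers at large, whatever their geometry and whichever mechanism is used?

We prove that it is a general remedy. We start from any smooth body in $\R^3$ with one shape parameter. We ask only that the body does deform, and that some open patch of its surface stays rigid. On the patch we mount a single straight cylindrical link of variable length. Theorem~\ref{th:main} states that, for almost every base point and direction, a thin enough link makes the swimmer controllable in shape, position, and orientation. The flow is the exact Stokes flow around the body and the link. One set of mountings works for all four mechanisms, and for the larger class in Definition~\ref{def:mech}. When the deformation and the patch are real-analytic, Theorem~\ref{th:analytic} replaces thinness by the exclusion of a discrete set of radii, and allows arbitrarily small strokes. By the Scallop Theorem the number of controls, two, cannot be lowered.

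The closest results for the Stokes equations in space are of a different kind. Loh\'eac and Munnier \cite{LM} prove controllability with four generic deformations of a generic body. Loh\'eac and Takahashi \cite{LT} need three generic modes for a generic ciliated body. Specific assemblies of spheres are treated in \cite{ADHLM}, and a spatial two-link swimmer with two angles is controllable within Resistive Force Theory \cite{MMSZ}. Genericity in the body and in its deformation gives no information on a prescribed swimmer, such as a symmetric one. Here both are prescribed, and only the parameters of the link are chosen.

Since the body is arbitrary, its Lie brackets cannot be computed. We use instead the following effect. A motionless line element placed in the flow of the body exerts a force on the fluid, and the flow generated by this force moves the body. We call the resulting rigid velocity the \emph{echo}. It is one of several terms in the first Lie bracket, and the others depend on the mechanism. We show that they cannot cancel it, because decaying Stokes flows change sign under a suitable complex continuation along a line, whereas the echo, which is a product of two such flows, does not. We then prove a rigidity result: the echoes along almost every line generate $\mathfrak{se}(3)$ unless the body is a ball surrounded by a radial flow, a case that the rigid patch excludes. To our knowledge these two arguments are new. The holonomy viewpoint comes from \cite{SW,KM}, the use of the reciprocal theorem from \cite{SS}, and the use of analytic dependence on the geometry from \cite{ADHLM,LM}.

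In Section~\ref{sec:control} we give a sufficient condition for gait controllability of a small perturbation of a reciprocal swimmer. In Section~\ref{sec:mech} we describe the swimmer and derive the effect of a thin link from the Stokes equations. Section~\ref{sec:main} contains the main theorems and their proofs. Examples and limitations are discussed in Section~\ref{sec:disc}.

\section{Gait controllability}\label{sec:control}

Let $G=\SE$, with identity $e$. We identify its Lie algebra $\fg$, endowed with the matrix commutator, with the space of rigid velocity fields $\eta(x)=V+\omega\times x$. The shape $(\sigma,b)$ ranges in an open rectangle $\cS\subset\R^2$, and the dynamics is
\begin{equation}\label{system}
\dot\sigma=c_1,\qquad \dot b=c_2,\qquad \dot g=g\bigl(\xi_1(\sigma,b)c_1+\xi_2(\sigma,b)c_2\bigr),
\end{equation}
where $\xi_1,\xi_2\colon\cS\to\fg$ are smooth and $c_1,c_2$ are bounded measurable controls. The following terminology is that of \cite{GMZ}.

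\begin{definition}
System \eqref{system} is \emph{totally controllable} if any two points of $\cS\times G$ are joined by a trajectory. It is \emph{gait controllable} if this holds for any two points with the same shape.
\end{definition}

Fix a shape. The displacements produced by the closed piecewise smooth shape paths based there form the \emph{holonomy group} $H$. Since $\cS$ is simply connected, $H$ is a connected immersed Lie subgroup of $G$ \cite[Chapter~II, Theorem~4.2]{KN}. If $H=G$, the system is totally controllable: one moves to the base shape, performs a suitable loop, and moves to the final shape, cf.~\cite[Proposition~2.7]{GMZ}.

The next criterion does not require the convergence of any derivative of the vector fields.

\begin{theorem}\label{th:criterion}
Consider a family of systems \eqref{system} with coefficients $\xi_1^\eps,\xi_2^\eps$, and let $\delta=\delta(\eps)>0$ tend to $0$ with $\eps$. Assume that there are smooth $\fg$-valued functions $\xi(\sigma)$, $\alpha(\sigma,b)$, $\beta(\sigma,b)$ such that
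\begin{equation}\label{expansion}
\delta^{-1}(\xi_1^\eps-\xi)\to-\alpha,\qquad \delta^{-1}\xi_2^\eps\to-\beta\qquad\text{pointwise and boundedly on $\cS$.}
\end{equation}
Set
\begin{equation}\label{kappa}
\kappa\coloneqq\partial_b\alpha-\partial_\sigma\beta-[\xi,\beta].
\end{equation}
If, for some $\sigma_\star$, the values of $b\mapsto\kappa(\sigma_\star,b)$ generate the Lie algebra $\fg$, then the system is totally controllable for all sufficiently small $\eps$.
\end{theorem}

\begin{proof}
Let $\fh_\eps$ be the Lie algebra of the holonomy group at a shape $(\sigma_\star,b_0)$. Suppose that $\fh_\eps\neq\fg$ along a sequence $\eps\to0$. Passing to a subsequence, $\fh_\eps$ converges in a Grassmannian to a proper subalgebra $\fh$.

Let $k_\eps(\tau)$ be the displacement produced by the boundary of the rectangle $R_\tau=[\sigma_\star,\sigma_\star+\tau]\times[b_0,b_1]$, where $b_1>b_0$ or, with the obvious orientation, $b_1<b_0$. Let $\gamma(\sigma)$ solve $\gamma'=\gamma\xi$ with $\gamma(\sigma_\star)=e$. Writing $g=\tilde g\gamma(\sigma)$ along the loop, we have
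\[
\tilde g^{-1}\dot{\tilde g}=\Ad_\gamma\bigl((\xi_1^\eps-\xi)\dot\sigma+\xi_2^\eps\dot b\bigr)=O(\delta).
\]
Hence $k_\eps(\tau)$ is within $O(\delta)$ of $e$, uniformly for small $\tau$. By dominated convergence and Green's formula,
\begin{equation}\label{green}
\delta^{-1}\log k_\eps(\tau)\to-\oint_{\partial R_\tau}\Ad_\gamma(\alpha\,\de\sigma+\beta\,\de b)=\iint_{R_\tau}\Ad_\gamma\kappa\,\de\sigma\,\de b .
\end{equation}
The smooth curve $k_\eps$ lies in the holonomy group, so $k_\eps^{-1}k_\eps'\in\fh_\eps$. Its logarithm $X$ solves
\[
X'=\frac{\ad_X}{1-\exp(-\ad_X)}\bigl(k_\eps^{-1}k_\eps'\bigr),\qquad X(0)=0,
\]
and this equation leaves $\fh_\eps$ invariant. Thus the limit in \eqref{green} belongs to $\fh$. Differentiating it in $\tau$ at $0$ and then in $b_1$, we obtain $\kappa(\sigma_\star,b_1)\in\fh$ for every $b_1$, a contradiction.
\end{proof}

We say that the \emph{rank condition} holds at a point of $\cS\times G$ if the two control vector fields and their iterated brackets span the tangent space there. For analytic coefficients it can be propagated from small to large values of $\eps$.

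\begin{proposition}\label{prop:analytic}
Let $\xi_1^\eps,\xi_2^\eps$ be real-analytic in $(\sigma,b,\eps)\in\cS\times(0,\bar\eps)$, and let the system be totally controllable for all small $\eps$. Then the rank condition holds at every point of $\cS\times G$, for all $\eps\in(0,\bar\eps)$ outside a set with no accumulation point in $[0,\bar\eps)$.
\end{proposition}

\begin{proof}
For analytic vector fields, the iterated brackets span the tangent space of the orbit at each of its points \cite[Chapter~5]{AS}. Every orbit of \eqref{system} contains all shapes, so the orbits are left translates of one another. Consequently, for given $\eps$, the rank condition at one point, the rank condition at all points, and total controllability are equivalent. Fix a point and a small $\eps$, and choose a non-vanishing determinant of eight fields and brackets. This determinant is analytic in $\eps$, so its zeros are isolated in $(0,\bar\eps)$. No small value of $\eps$ is exceptional, by hypothesis.
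\end{proof}

\section{General framework: mechanics}\label{sec:mech}

All fields are written in a frame attached to the swimmer, and the viscosity is~$1$. On an exterior domain, a field is called \emph{decaying} if it belongs to $L^6$ and its gradient belongs to $L^2$ near infinity. We write $Dz$ for the symmetric gradient of $z$.

\subsection{The body}
Let $K\subset\R^3$ be the closure of a non-empty bounded open set with $C^\infty$ boundary and connected exterior; $K$ itself need not be connected. A \emph{deformation} is a $C^\infty$ family of diffeomorphisms $\Phi_\sigma$ of $\R^3$, with $\sigma$ in an open interval $I$, equal to the identity outside a fixed ball and on a fixed open set $O$ that meets $\partial K$. We set
\[
K_\sigma=\Phi_\sigma(K),\qquad \Omega_\sigma=\R^3\setminus K_\sigma,\qquad v_\sigma=\partial_\sigma\Phi_\sigma\circ\Phi_\sigma^{-1},\qquad \Sigma=O\cap\partial K .
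\]
The surface $\Sigma$ is the \emph{rigid patch}. The body is \emph{active at $\sigma$} if $v_\sigma$ does not vanish identically on $\partial K_\sigma$.

We need two kinds of decaying Stokes flows in $\Omega_\sigma$, whose dependence on $\sigma$ is left implicit.
\begin{itemize}
\item The \emph{swimming flow} $u$ equals $\xi+v_\sigma$ on $\partial K_\sigma$. The rigid velocity $\xi=\xi(\sigma)\in\fg$ is determined by requiring zero force and torque.
\item For $\varphi\in\fg^*$, written as $\varphi(V+\omega\times x)=F\cdot V+T\cdot\omega$, the \emph{towing flow} $\hat u_\varphi$ equals a rigid field $\eta_\varphi$ on $\partial K_\sigma$ and transmits to the fluid the force $F$ and the torque $T$.
\end{itemize}
The map $\varphi\mapsto\eta_\varphi$ is an isomorphism, and integration by parts gives
\begin{equation}\label{reciprocal}
2\int_{\Omega_\sigma}D\hat u_\psi:D\hat u_\varphi=\varphi(\eta_\psi),\qquad \int_{\Omega_\sigma}Du:D\hat u_\varphi=0 .
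\end{equation}
These flows are smooth in $(\sigma,x)$ up to the boundary. The field $\partial_\sigma\hat u_\varphi$ is again a decaying Stokes flow, as one sees by transporting the problem to $\R^3\setminus K$ with $\Phi_\sigma$. The relative velocities
\[
w\coloneqq\xi-u,\qquad w_\varphi\coloneqq\eta_\varphi-\hat u_\varphi
\]
vanish on $\Sigma$. We define linear maps $\cM(x)\colon\R^3\to\fg$ by $\varphi(\cM(x)z)=w_\varphi(x)\cdot z$.

We shall use the following classical properties of a decaying Stokes flow $W$ in $\Omega_\sigma$, see \cite[Chapter~V]{Galdi} and \cite[Chapter~2]{KK}.
\begin{enumerate}
\item[(F1)] $W$ is real-analytic in $\Omega_\sigma$.
\item[(F2)] Outside a ball $B_R\supset K_\sigma$, $W$ is a sum of single and double layer potentials on $\partial B_R$. Thus $W(x)=\int_{\partial B_R}k(x,y)|x-y|^{-5}\,\de y$, where $k$ is a polynomial in $x$ with coefficients continuous in $y$.
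\item[(F3)] For large $|x|$ there is a convergent, termwise differentiable expansion $W=\sum_{k\geq1}W^{(k)}$. Each $W^{(k)}$ is divergence-free, homogeneous of degree $-k$, and equal to a polynomial divided by an odd power of $|x|$. If $F$ and $T$ are the force and torque transmitted to the fluid, then
\[
W^{(1)}=\frac1{8\pi}\Bigl(\frac{F}{|x|}+\frac{(F\cdot x)x}{|x|^3}\Bigr),\qquad W^{(2)}=\frac{T\times x}{8\pi|x|^3}+\frac{q(x)\,x}{|x|^5},
\]
where $q$ is a quadratic form, which is harmonic if $W$ has zero flux.
\end{enumerate}

\subsection{The link}
A \emph{mounting} is a pair $(x_0,t)\in\Sigma\times\Sph$ with $t\cdot\nu(x_0)>0$, where $\nu$ is the outer normal of the body. The axis of the link is the segment $x_0+st$, $0\leq s\leq b$. When its length $b$ changes, the material point located at $s$ has velocity $\dot b\,m(s,b)\,t$. The mechanisms of \cite{GMZ} correspond to
\begin{gather*}
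m=s/b\quad\text{(stretching)},\qquad m=1\quad\text{(sliding out of the base)},\\
m=0\quad\text{(growth at the tip)},\qquad m=\mathbf 1_{\{s>L\}}\quad\text{(telescopic, with a joint at $L$)}.
\end{gather*}
We treat them together.

\begin{definition}\label{def:mech}
A \emph{mechanism} is a function $m(s,b)=P(s,b)/d(b)$, where $d\neq0$ is a polynomial of degree at most $2$ and, for some $0=s_0<\dots<s_n$, the function $P$ is a polynomial in $(s,b)$ for $s$ in each of the intervals $(s_0,s_1),\dots,(s_n,\infty)$.

A \emph{window} for a mounting and a mechanism is a bounded rectangle $\cS=(\sigma_-,\sigma_+)\times(b_-,b_+)$ such that $[\sigma_-,\sigma_+]\subset I$, $b_->s_n$, $d$ has no zero in $[b_-,b_+]$, and $x_0+st\notin K_\sigma$ for $0<s\leq b_+$ and $\sigma\in[\sigma_-,\sigma_+]$.
\end{definition}

In the rest of this section we fix a mounting, a mechanism, and a window. We write $x=x_0+st+y$ with $y\perp t$, and $r=|y|$. Choose $\rho>0$ and a smooth function $f$ on $\{r\leq\rho\}$, with $f(0)=0$ and $|f|<b_-$, such that the graph $\{s=f(y)\}$ lies in $\Sigma$ and the tube $\{r\leq\rho,\ f(y)<s\leq b_++\rho\}$ avoids $K_\sigma$ for all $\sigma\in[\sigma_-,\sigma_+]$. Let $\Lambda=1+\operatorname{Lip}f$. Choose $\bar\eps\leq\rho$ such that $4\Lambda\bar\eps$ does not exceed $b_--s_n$ or any of the gaps $s_i-s_{i-1}$. A radius $\eps\in(0,\bar\eps)$ is called \emph{admissible}. The link and the fluid domain are
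\[
C_\eps(b)=\{r\leq\eps,\ f(y)\leq s\leq b\},\qquad \Omega^\eps=\Omega_\sigma\setminus C_\eps(b).
\]

A jump of the boundary velocity would dissipate infinite power, and the end face of the link has to move with velocity $\dot b\,t$. We therefore adjust $m$ in layers of width comparable to the radius. Let $\omega_\eps(s)$ be equal to $0$ where $\dist(s,\{s_0,\dots,s_n\})\leq\Lambda\eps$, equal to $1$ where this distance is at least $2\Lambda\eps$, and affine in between. Set
\begin{equation}\label{meps}
m_\eps(s,b)=\omega_\eps(s)\Bigl(m(s,b)+\bigl(1-m(b,b)\bigr)\exp\frac{s-b}{\eps}\Bigr).
\end{equation}
Then $m_\eps(b,b)=1$. Moreover, uniformly in the window,
\begin{equation}\label{mbounds}
|m_\eps|\leq C,\qquad \eps\int_0^b|\partial_sm_\eps|^2\,\de s\leq C,\qquad \|m_\eps-m\|_{L^2(0,b)}\to0\quad\text{as $\eps\to0$.}
\end{equation}

\subsection{The mechanical problem as a control problem}
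For a Lipschitz datum $h$ on $\partial\Omega^\eps$, let $\cE h$ be the decaying Stokes flow in $\Omega^\eps$ with trace $h$. Set
\[
\langle z,z'\rangle_\eps=2\int_{\Omega^\eps}Dz:Dz',\qquad \|z\|_\eps^2=\langle z,z\rangle_\eps .
\]
The field $\cE h$ minimizes $\|\cdot\|_\eps$ among decaying divergence-free fields with trace $h$. Let $h_1$ be equal to $v_\sigma$ on the body and to $0$ on the link. Let $h_2$ be equal to $0$ on the body and to $m_\eps t$ on the link. The balance of forces and torques leads to system \eqref{system}, with coefficients $\xi_i^\eps\in\fg$ uniquely determined by
\begin{equation}\label{balance}
\bigl\langle\cE(\xi_i^\eps+h_i),\cE\eta\bigr\rangle_\eps=0\qquad\text{for all $\eta\in\fg$},\quad i=1,2 .
\end{equation}

We say that the body is \emph{analytic} if $\Sigma$ is a real-analytic surface and $\sigma\mapsto\Phi_\sigma-\mathrm{id}$ is real-analytic with values in $C^1$.

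\begin{lemma}\label{lem:regular}
For every admissible $\eps$, the coefficients $\xi_i^\eps$ are smooth on $\cS$. If the body is analytic, they are real-analytic in $(\sigma,b,\eps)\in\cS\times(0,\bar\eps)$.
\end{lemma}

\begin{proof}
We follow the method of \cite{LM}. Fix $(\sigma',b',\eps')$. For $(\sigma,b,\eps)$ nearby, we map the old boundary onto the new one as follows.
\begin{itemize}
\item On the link, we multiply $y$ by $\eps/\eps'$ and change $s$ by the piecewise affine map which sends the base, the corners of $\omega_{\eps'}$, and the tip to their new positions.
\item On the graph of $f$, we move $y$ radially, by the factor $\eps/\eps'$ at $r=\eps'$ and with a fixed cut-off in $r<\rho$.
\item On the rest of the body, we use $\Phi_\sigma\circ\Phi_{\sigma'}^{-1}$.
\end{itemize}
This map and the pull-backs of $h_1$, $h_2$, and of the rigid fields are smooth in $(\sigma,b)$ in the Lipschitz norm. They are analytic in $(\sigma,b,\eps)$ if the body is analytic; notice that the pull-back of $\omega_\eps$ does not depend on the parameters.

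Extend the boundary displacement to a compactly supported field by a bounded linear Lipschitz extension operator \cite[Chapter~VI]{Stein}. Adding the identity, we obtain bi-Lipschitz maps between the fluid domains, with the same dependence on the parameters. The transported weak problem for velocity and pressure is given by an invertible operator between fixed Hilbert spaces, whose coefficients are rational functions of the gradient of the map. Inversion of operators is analytic, so the claim follows from \eqref{balance}.
\end{proof}

\subsection{The effect of a thin link}
We set
\[
\delta=\frac{4\pi}{|\log\eps|},\qquad J=J_t=\mathrm{Id}-\tfrac12\,t\otimes t .
\]
The matrix $\delta J$ is the drag matrix of Resistive Force Theory \cite{GH,Cox}. Rigorous slender body approximations for filaments that are not attached to a body are given in \cite{MOS,HPS}. We include a proof for our geometry. As in \cite{HPS}, it relies on a uniform solution of the divergence equation. Fix $R$ so that all the swimmers under consideration lie in $B_{R/2}$.

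\begin{lemma}\label{lem:div}
For small $\eps$ and every $h\in L^2(\Omega^\eps)$ supported in $\overline{B_R}$, there is a decaying field $Z$ with zero trace, $\dive Z=h$, and $\|\nabla Z\|_{L^2}\leq C\|h\|_{L^2}$. The constant is independent of $\eps$ and of the shape in $\cS$.
\end{lemma}

\begin{proof}
Subtracting a multiple of the divergence of a fixed cut-off of $x/|x|^3$, we may assume that $h$ has zero mean. Recall that a bounded domain is a John domain with constant $c$ if each point is joined to a fixed centre by a curve along which the distance from the boundary is at least $c$ times the length travelled. On such a domain the equation $\dive Z=h$ is solvable in $H^1_0$, with a constant depending only on $c$ \cite{ADM}, \cite[Theorem~5.2]{DRS}.

It remains to check that $B_R\cap\Omega^\eps$ is a John domain, uniformly. Fix $\rho'$ much smaller than $\rho/\Lambda$. The domains $B_R\setminus(K_\sigma\cup C_{\rho'}(b+\rho'))$ are connected and uniformly Lipschitz, hence uniformly John. Take a fluid point in $C_{\rho'}(b+\rho')$. If $r>\eps$, move it with velocity $y/r+\Lambda t$, so that both $r-\eps$ and $s-f(y)$ grow at rate at least $1$. If $r\leq\eps$, then $s>b$, and we move it with velocity $t$. In both cases the distance from the swimmer grows linearly, and after time $3\rho'$ the point is at a distance comparable to $\rho'$ from the boundary of the previous domain, inside it.
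\end{proof}

Let $\zeta_\eps=\min\{1,(s-f(y))/\eps\}$. A Lipschitz profile $p\colon[0,b]\to\R^3$, extended by constants, defines a datum $[p]$ equal to $\zeta_\eps p(s)$ on the link and to $0$ on the body. In particular $h_2=[m_\eps t]$. A family of profiles is called \emph{tame} if $\sup|p_\eps|$ and $\eps\int_0^b|p_\eps'|^2$ are bounded.

\begin{lemma}\label{lem:line}
For a tame family, uniformly in the shape,
\begin{equation}\label{upper}
\|\cE[p_\eps]\|_\eps^2\leq C\delta\|p_\eps\|_{L^2(0,b)}^2+O(\delta^2).
\end{equation}
For a fixed shape, if two tame families $p_\eps,\tilde p_\eps$ converge to $p,\tilde p$ in $L^2(0,b)$, then
\begin{equation}\label{linelimit}
\delta^{-1}\bigl\langle\cE[p_\eps],\cE[\tilde p_\eps]\bigr\rangle_\eps\to\int_0^bp\cdot J\tilde p\,\de s .
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell_\eps(r)$ be equal to $1$ for $r\leq\eps$, to $0$ for $r\geq\sqrt\eps$, and affine in $\log r$ in between. Then $\int|\nabla\ell_\eps|^2\,\de y=\delta$ and $\int\ell_\eps^2\,\de y\leq C\eps\delta^2$. Let $\theta_\eps(s)$ be equal to $1$ for $s\leq b$ and decrease linearly to $0$ on $[b,b+\eps]$. The field $\zeta_\eps\ell_\eps\theta_\eps p_\eps$ extends $[p_\eps]$. In its Dirichlet integral, the derivative of $\ell_\eps$ contributes at most $C\delta(\|p_\eps\|^2_{L^2}+O(\sqrt\eps))$. The other derivatives contribute $O(\eps\delta^2\cdot\eps^{-1})$. Correcting the divergence by Lemma~\ref{lem:div} and using minimality, we obtain \eqref{upper}.

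By \eqref{upper}, density, and polarization, it suffices to prove \eqref{linelimit} for $p_\eps=\tilde p_\eps=p\in C_c^\infty(0,b)$. Let $e_r=y/r$ and let $p^\perp$ be the part of $p$ orthogonal to $t$. Choose a cut-off $\theta(r)$, independent of $\eps$ and equal to $1$ near $0$, such that the following fields are supported away from the body:
\[
W=\frac{\delta\theta}{4\pi}\Bigl[-p\log r+\Bigl((p\cdot e_r)e_r-\frac{p^\perp}2\Bigr)\Bigl(1-\frac{\eps^2}{r^2}\Bigr)\Bigr],\qquad \Pi=\frac{\delta\theta}{2\pi}\,\frac{p\cdot e_r}{r}.
\]
For each fixed $s$, where $\theta=1$, these are the velocity and pressure of the classical $s$-independent Stokes flow around a cylinder. For small $\eps$ the trace of $W$ is $[p]$.

The errors come only from $\theta$ and from derivatives in $s$. Thus $|\dive W|\leq C\delta(1+|\log r|)$ and $|{-\Delta W}+\nabla\Pi|\leq C\delta/r$ on a bounded set. These quantities are $O(\delta)$ in $L^2$ and in $L^{6/5}$, respectively. Take $Z$ from Lemma~\ref{lem:div} with $\dive Z=\dive W$. The field $\cE[p]-W+Z$ is divergence-free and has zero trace. Using it as a test function, together with the Sobolev inequality in $\R^3$, gives $\|\cE[p]-W\|_\eps=O(\delta)$.

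Finally, up to a term which is $O(\delta)$ in $L^2$,
\[
DW=\frac{\delta\theta}{4\pi r}\Bigl[(p\cdot e_r)(\mathrm{Id}-t\otimes t-2e_r\otimes e_r)-\frac{p\cdot t}2(t\otimes e_r+e_r\otimes t)\Bigr].
\]
Integration gives $\|W\|_\eps^2=\delta\int_0^b\bigl(|p^\perp|^2+\frac12(p\cdot t)^2\bigr)\,\de s+O(\delta^{3/2})$, as required.
\end{proof}

\begin{proposition}\label{prop:expansion}
The coefficients defined by \eqref{balance} satisfy \eqref{expansion}, with
\begin{equation}\label{alphabeta}
\alpha=\int_0^b(\cM Jw)(x_0+st)\,\de s,\qquad \beta=\frac12\int_0^bm(s,b)\,\cM(x_0+st)\,t\,\de s .
\end{equation}
\end{proposition}

\begin{proof}
Let $W$ be one of the fields $w,w_\varphi$. Denote by $\{W\}$ the datum equal to $W$ on the link and to $0$ on the body, and let $p(s)=W(x_0+st)$. Since $W$ is smooth and vanishes on $\Sigma$, the difference $W-\zeta_\eps p$ is $O(\eps)$, with bounded gradient, in the region $r\leq2\eps$, $f(y)\leq s\leq b+\eps$. It also vanishes on $\Sigma$. Cutting it off at scale $\eps$ and using Lemma~\ref{lem:div}, we find $\|\cE\{W\}-\cE[p]\|_\eps=O(\eps)$. So Lemma~\ref{lem:line} applies to $\{W\}$ and, by \eqref{mbounds}, to $h_2$.

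By uniqueness of Stokes flows in $\Omega^\eps$,
\[
\cE\eta_\varphi=\hat u_\varphi+\cE\{w_\varphi\},\qquad \cE(\xi+h_1)=u+\cE\{w\}.
\]
The product of $u$ or $\hat u_\varphi$ with $\cE\{W\}$ or $\cE h_2$ is, after integration by parts, the integral of a bounded function over the surface of the link. It is therefore $O(\eps)$. Replacing $\Omega_\sigma$ by $\Omega^\eps$ changes the integrals in \eqref{reciprocal} by $O(\eps^2)$. Consequently, for $\varphi,\psi$ in bounded sets,
\begin{align*}
\langle\cE\eta_\psi,\cE\eta_\varphi\rangle_\eps&=\varphi(\eta_\psi)+O(\delta),\\
\langle\cE(\xi+h_1),\cE\eta_\varphi\rangle_\eps&=\delta\int_0^bw_\varphi\cdot Jw\,\de s+o(\delta)=\delta\varphi(\alpha)+o(\delta),\\
\langle\cE h_2,\cE\eta_\varphi\rangle_\eps&=\delta\int_0^bm\,w_\varphi\cdot Jt\,\de s+o(\delta)=\delta\varphi(\beta)+o(\delta).
\end{align*}
All the remainders are $O(\delta)$ uniformly in the shape, by \eqref{upper}. The claim follows by solving the linear systems \eqref{balance} for $\xi_1^\eps-\xi$ and $\xi_2^\eps$.
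\end{proof}

\section{Controllability with one link}\label{sec:main}

We can now state our results. Mountings are measured with the surface measure of $\Sigma\times\Sph$.

\begin{theorem}\label{th:main}
Let a smooth body and a deformation with a rigid patch be given as in Section~\ref{sec:mech}. Almost every mounting has the following property. For every mechanism, and every window $\cS$ such that the body is active at some $\sigma\in(\sigma_-,\sigma_+)$, there is $\eps_0>0$ such that the swimmer \eqref{system}, \eqref{balance} is totally controllable on $\cS\times\SE$, and in particular gait controllable, for all radii $\eps<\eps_0$.
\end{theorem}

Activity is necessary. Without it $\xi_1^\eps=0$ and $\xi_2^\eps$ depends only on $b$, so that no gait produces a displacement.

\begin{theorem}\label{th:analytic}
In the setting of Theorem~\ref{th:main}, assume also that the body is analytic. Then, for every admissible radius outside a set with no accumulation point in $[0,\bar\eps)$, the rank condition holds at every point of $\cS\times\SE$. For these radii:
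\begin{enumerate}
\item every rigid displacement is produced by a gait contained in any prescribed neighbourhood of any prescribed shape;
\item every continuous path in $\cS\times\SE$ is a uniform limit of trajectories with the same endpoints.
\end{enumerate}
\end{theorem}

The proofs are given in Section~\ref{sec:proofs}. Until then we fix a value $\sigma_\star$ at which the body is active, and we write $K$ and $\Omega$ for $K_{\sigma_\star}$ and $\Omega_{\sigma_\star}$. Notice that $u\not\equiv0$. Otherwise $\xi+v_{\sigma_\star}=0$ on $\partial K$; restricting to $\Sigma$ would give $\xi=0$, and then $v_{\sigma_\star}=0$ on $\partial K$.

\begin{definition}
The \emph{echo} is the real-analytic map $\chi\colon\Omega\times\Sph\to\fg$ defined by
\[
\varphi(\chi(x,t))=\hat u_\varphi(x)\cdot J_tu(x)\qquad\text{for all $\varphi\in\fg^*$.}
\]
\end{definition}

By the reciprocal theorem, $\chi(x,t)$ is the velocity acquired by the free rigid body when the force $J_tu(x)$ is applied to the fluid at $x$.

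\subsection{The echo generates all rigid motions}
In this subsection $r=|x|$. Let $\hat u_j$ be the towing flow with zero force and torque $e_j$, where $e_1,e_2,e_3$ is the canonical basis. Let $U(x)$ be the matrix with rows $8\pi\hat u_j(x)$. Up to the factor $8\pi$, the angular velocity of $\chi$ is
\[
a(x,t)=U(x)J_tu(x)=U(x)u(x)-\tfrac12\bigl(t\cdot u(x)\bigr)U(x)t .
\]
By (F3), the leading term of $U$ is
\begin{equation}\label{Ulead}
U^{(2)}(x)z=\frac{x\times z}{r^3}+\frac{(x\cdot z)\,S(x)}{r^5},
\end{equation}
where $S$ is a vector of harmonic quadratic forms. Looking at $z\perp x$, we see that $U(x)$ has rank at least $2$ for large $r$.

We shall use the following fact about $3\times3$ matrices:
\begin{equation}\label{parallel}
\operatorname{rank}A\geq2\ \text{ and }\ At\times Bt=0\ \text{ for all $t$}\quad\Longrightarrow\quad B\in\R A .
\end{equation}
Indeed, polarization gives $At\times Bz+Az\times Bt=0$, whence $\ker A\subset\ker B$. Thus $B=LA$, where the linear map $L$ multiplies each vector of the range of $A$ by a scalar, necessarily the same one.

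\begin{proposition}\label{prop:rigidity}
The function $a\times(t\cdot\nabla_x)a$ does not vanish identically on $\Omega\times\Sph$.
\end{proposition}

\begin{proof}
Suppose that it does. By analyticity, on each ray $x+st$, $s\geq0$, contained in $\Omega$, the values of $a(\cdot,t)$ lie in a one-dimensional subspace. Hence
\begin{equation}\label{raylimit}
a(x,t)\times\lim_{s\to\infty}s^Na(x+st,t)=0
\end{equation}
whenever the limit exists. For fixed $t$ this applies to all $x$ in a half-space. The limits below are affine in $x$, so \eqref{raylimit} extends to all $x\in\Omega$. Let $u^{(k)}$ be the first non-zero term in the expansion of $u$. Since $u$ is force-free, $k\geq2$.

\smallskip
\emph{Step 1: the leading limit vanishes.}
For $N=k+2$ the limit in \eqref{raylimit} is
\[
n(t)=t\times u^{(k)}(t)+\tfrac12\bigl(t\cdot u^{(k)}(t)\bigr)S(t),
\]
which does not depend on $x$. Suppose that $n\not\equiv0$. Then $n\neq0$ on a dense subset of $\Sph$, and therefore
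\begin{equation}\label{twopoints}
a(x,t)\times a(x',t)=0\qquad\text{for all $x,x'\in\Omega$ and $t\in\Sph$.}
\end{equation}
The direction of $u$ is not constant on any open set. Otherwise it would be constant in $\Omega$, and $u$, being divergence-free, would be constant along segments with that direction; decay would give $u\equiv0$. So we can choose two points $x,x'$, far from the body and close to each other, at which the values $u,u'$ of the flow are linearly independent and not orthogonal. Write $U=U(x)$ and $U'=U(x')$.

As $t$ runs over the unit vectors orthogonal to $u$, we have $a(x,t)=Uu$, while $J_tu'$ describes a non-degenerate circle in the plane $\{z: z\cdot u=u'\cdot u\}$. This plane does not contain the origin, so the circle spans $\R^3$. Since $U'$ has rank at least $2$, \eqref{twopoints} forces $Uu=0$. Symmetrically, $U'u'=0$. Now \eqref{twopoints} reads $(t\cdot u)(t\cdot u')\,Ut\times U't=0$. By \eqref{parallel}, $U'$ is a multiple of $U$. Thus $U'$ annihilates both $u$ and $u'$, which contradicts its rank. We conclude that $n\equiv0$.

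\smallskip
\emph{Step 2: $S=0$ and $k=2$.}
By homogeneity, Step 1 gives
\begin{equation}\label{nzero}
x\times u^{(k)}+\frac{x\cdot u^{(k)}}{2r^2}\,S=0 .
\end{equation}
In particular $x\cdot u^{(k)}\not\equiv0$. The scalar product of \eqref{nzero} with $x$ gives $x\cdot S=0$. Since $S$ is quadratic, this means that $S=x\times Bx$ for a constant matrix $B$.

Write $x\cdot u^{(k)}=Q/r^j$, where $j$ is an integer and $Q$ is a homogeneous polynomial not divisible by $r^2$. The vector product of \eqref{nzero} with $x$ gives
\[
u^{(k)}=\frac{Q\,x}{r^{j+2}}+\frac{Q\,x\times S}{2r^{j+4}},
\]
and therefore
\begin{equation}\label{divzero}
0=\dive u^{(k)}=\frac{(2-k)Q}{r^{j+2}}+\frac{\dive(Q\,x\times S)}{2r^{j+4}} .
\end{equation}
Thus $r^2$ divides $\dive(Q\,x\times S)$. On the other hand $x\times S=(x\cdot Bx)x-r^2Bx$, so Euler's identity yields
\[
\dive(Q\,x\times S)\equiv(\deg Q+3)\,Q\,(x\cdot Bx)\pmod{r^2}.
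\]
The polynomial $r^2$ is irreducible, so it divides $x\cdot Bx$. Hence $Bx=\lambda x+z\times x$ for some $\lambda\in\R$ and $z\in\R^3$, and $S=x\times(z\times x)$. As $0=\Delta S=4z$, we obtain $S=0$. Then \eqref{divzero} gives $k=2$. Since $u$ is torque-free,
\[
u^{(2)}=q(x)\,x/r^5\qquad\text{for a quadratic form $q\neq0$.}
\]

\smallskip
\emph{Step 3: $Uu=0$ in $\Omega$.}
At the point $x'=x+st$ we now have
\[
U^{(2)}J_tu^{(2)}=-\frac{(t\cdot x')\,q(x')}{2|x'|^8}\,x\times t .
\]
Therefore the limit in \eqref{raylimit} exists for $N=5$. It equals
\[
-\tfrac12q(t)\,x\times t+\bigl(U^{(2)}J_tu^{(3)}+U^{(3)}J_tu^{(2)}\bigr)(t).
\]
So there is a continuous function $\mu$ on $\{t\in\Sph: q(t)\neq0\}$ such that
\begin{equation}\label{mu}
a(x,t)\times\bigl(x\times t+\mu(t)\bigr)=0\qquad\text{for all $x\in\Omega$ and $q(t)\neq0$.}
\end{equation}

Choose an orthonormal basis $t_0,t_1,t_2$ with $q(t_i)\neq0$ for each $i$. For large $x$ in a narrow cone around $t_0$, the direction of $u(x)$ is close to $\pm t_0$. Hence there are unit vectors $t_1',t_2'$, orthogonal to $u(x)$ and close to $t_1,t_2$. The two vectors $x\times t_i'+\mu(t_i')$, divided by $r$, are close to $t_0\times t_i$, so they are linearly independent. By \eqref{mu}, both are parallel to $a(x,t_i')=U(x)u(x)$. Thus $Uu=0$ on an open set, and then in all of $\Omega$.

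In particular $\det U\equiv0$ and $a=-\frac12(t\cdot u)Ut$. Dividing \eqref{mu} by $t\cdot u$ on a dense set and using continuity, we get
\begin{equation}\label{mu2}
U(x)t\times\bigl(x\times t+\mu(t)\bigr)=0\qquad\text{for all $x\in\Omega$ and $q(t)\neq0$.}
\end{equation}

\smallskip
\emph{Step 4: the flows $\hat u_j$ are rotlets and $u$ is radial.}
For large $r$ the range of $U(x)$ is a plane. By \eqref{Ulead} with $S=0$, its unit normal is close to $\pm x/r$. Choose three far points $x_i$ with linearly independent normals $\nu_i$. By \eqref{mu2}, $\nu_i\cdot\mu(t)=-\nu_i\cdot(x_i\times t)$ for a dense set of $t$. Hence $\mu(t)=At$ for a constant matrix $A$.

By \eqref{mu2} and \eqref{parallel}, the map $t\mapsto x\times t+At$ is a multiple of $U(x)$ for all large $x$. So its determinant, which is a polynomial in $x$, vanishes identically. The quadratic part of this polynomial is $x\cdot Ax$. Hence $A$ is skew-symmetric, say $At=-x_c\times t$. Setting $y=x-x_c$, we have for large $|y|$
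\[
8\pi\hat u_j=h\;e_j\times y,\qquad j=1,2,3,
\]
with a single smooth scalar function $h$.

Incompressibility gives $y\times\nabla h=0$, so $h$ is a function of $|y|$. Then $8\pi\Delta\hat u_j=(h''+4h'/|y|)\,e_j\times y$. This field is a gradient, so it has zero circulation on the circles around the axis $x_c+\R e_j$. Thus $h''+4h'/|y|=0$, and \eqref{Ulead} gives $h=|y|^{-3}$.

The identity $Uu=0$ now says that $u$ is parallel to $y$ for large $|y|$. A radial divergence-free field is homogeneous of degree $-2$, so $u$ coincides with its leading term centred at $x_c$. By analyticity,
\begin{equation}\label{rotlet}
\hat u_j=\frac{e_j\times y}{8\pi|y|^3},\qquad u=\frac{q(y)\,y}{|y|^5}
\end{equation}
in the connected set $\Omega\setminus\{x_c\}$. Since $\hat u_j$ is bounded, $x_c\notin\overline\Omega$, and \eqref{rotlet} holds up to $\partial K$.

\smallskip
\emph{Step 5: the body is a ball, and this is impossible.}
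On $\partial K$ the field $\hat u_1$ equals a rigid field $V+\omega\times y$. Recall that $\partial K$ is not contained in a plane. Taking the scalar product with $y$ in \eqref{rotlet} gives $V=0$, and taking it with $e_1$ gives $\omega=\lambda e_1$. Hence $8\pi\lambda|y|^3=1$ on $\partial K$ outside a line, and by continuity on all of $\partial K$. Thus $\partial K$ is a sphere centred at $x_c$.

On its open subset $\Sigma$ we have $u=\xi$. Write $\xi=V'+\omega'\times y$. Then $(V'+\omega'\times y)\times y=0$ on $\Sigma$, and hence on the whole sphere. Separating the odd and even parts gives $V'=\omega'=0$. Therefore $q(y)=0$ on $\Sigma$, so that $q=0$. This contradicts Step 2.
\end{proof}

\begin{proposition}\label{prop:generate}
For almost every $(x,t)\in\Omega\times\Sph$, the Taylor coefficients of $s\mapsto\chi(x+st,t)$ at $s=0$ generate the Lie algebra $\fg$.
\end{proposition}

\begin{proof}
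Determinants of iterated brackets of these coefficients are analytic on the connected manifold $\Omega\times\Sph$. It is therefore enough to find one pair with the stated property. By Proposition~\ref{prop:rigidity} and analyticity, we can choose $(x,t)$ with $a\times(t\cdot\nabla_x)a\neq0$ and such that the ray $x+st$, $s\geq0$, lies in $\Omega$. Let $\fh$ be the subalgebra generated by the Taylor coefficients. It contains all the values of $\chi$ along the ray.

The angular velocities of the elements of $\fh$ form a subalgebra of $\mathfrak{so}(3)$ of dimension at least $2$, hence all of $\mathfrak{so}(3)$. Next, write $\chi=V+\omega\times x$. By (F3), at a far point of the ray,
\[
|V|\geq c\,|u|/r,\qquad |\omega|\leq C|u|/r^2 .
\]
The flow $u$ does not vanish identically on the ray, so its zeros there are isolated. Any limit point of $\chi/|\chi|$ as $s\to\infty$ is thus a non-zero translation in $\fh$. Its brackets with elements having arbitrary angular velocity give all the translations. Hence $\fh=\fg$.
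\end{proof}

\subsection{No mechanism cancels the echo}
Let $\mathcal D$ be the finite-dimensional space spanned by the Cartesian components of $u$, $\hat u_\varphi$, and $\partial_\sigma\hat u_\varphi$ at $\sigma_\star$, for $\varphi\in\fg^*$. For $(x,t)\in\Omega\times\Sph$ and $N\in\mathbb N$, we introduce two spaces of analytic germs at $s=0$:
\begin{align*}
\cY_N(x,t)&=\spann\bigl\{s^j,\ s^j\partial_s^ih(x+st)\ :\ h\in\mathcal D,\ 0\leq i,j\leq N\bigr\},\\
\cX_N(x,t)&=\spann\bigl\{\partial_s^i\bigl(s^j\varphi(\chi(x+st,t))\bigr)\ :\ \varphi\in\fg^*,\ 0\leq i\leq N,\ 0\leq j\leq2\bigr\}.
\end{align*}

\begin{proposition}\label{prop:separate}
For almost every $(x,t)$, one has $\cX_N(x,t)\cap\cY_N(x,t)=\{0\}$ for all $N$.
\end{proposition}

\begin{proof}
Assume first that the whole line $x+\R t$ avoids the closed ball in (F2). For $y\in\partial B_R$,
\[
|x+st-y|^2=(s-s_y)^2+d_y^2,\qquad\text{with $s_y\in\R$ and $d_y\geq d_0>0$.}
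\]
The complex zeros $s_y+\mathrm id_y$ lie in a compact rectangle in the open upper half-plane, and their conjugates lie in the mirror rectangle. Continue analytically in $s$ along a loop based at $0$ which goes once around the upper rectangle and not around the lower one. For every $y$, the square root $|x+st-y|$ changes sign. By (F2), the germ $h(x+st)$ changes sign for every $h\in\mathcal D$. The echo is a sum of products of two such germs, so it is unchanged.

Thus every element of $\cX_N$ is invariant under the continuation, whereas every element of $\cY_N$ is the sum of a polynomial and of a germ which changes sign. An element of the intersection is therefore a polynomial. By (F3), the $i$-th derivative of $\chi$ along the real line is $O(|s|^{-3-i})$. Since $j\leq2$, the elements of $\cX_N$ tend to $0$ at infinity, so this polynomial is zero.

We have proved the claim on a non-empty open subset of $\Omega\times\Sph$. Now fix $N$. The dimensions of $\cX_N$, $\cY_N$, and $\cX_N+\cY_N$ are the ranks of matrices of Taylor coefficients, with finitely many columns and with entries analytic in $(x,t)$. Each of them takes its maximal value outside a closed set of measure zero. Hence
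\[
\dim(\cX_N\cap\cY_N)=\dim\cX_N+\dim\cY_N-\dim(\cX_N+\cY_N)
\]
is constant outside such a set, and the constant is $0$ by the first part. A countable union over $N$ concludes the proof.
\end{proof}

\subsection{Proofs of the main theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix an active value $\sigma_\star$. Let $\mathcal N\subset\Omega\times\Sph$ be the null set where the conclusion of Proposition~\ref{prop:generate} or of Proposition~\ref{prop:separate} fails. The map $(x_0,t,b)\mapsto(x_0+bt,t)$ is a local diffeomorphism, because $t$ is transversal to $\Sigma$. By Fubini's Theorem, almost every mounting satisfies
\begin{equation}\label{goodmounting}
(x_0+bt,t)\notin\mathcal N\qquad\text{for almost every $b>0$ such that $x_0+bt\in\Omega$.}
\end{equation}
The active values form an open set. We choose a countable dense subset of it and keep the mountings which satisfy \eqref{goodmounting} for each of its elements. This set of mountings has full measure and depends neither on the mechanism nor on the window.

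Take such a mounting, a mechanism $m=P/d$, and a window as in the statement. Choose $\sigma_\star\in(\sigma_-,\sigma_+)$ in the countable set, and $b_\star\in(b_-,b_+)$ such that $(x,t)\notin\mathcal N$ for $x=x_0+b_\star t$. We claim that
\begin{equation}\label{claim}
\chi(x+st,t)\in\spann\{\kappa(\sigma_\star,b): b_-<b<b_+\}\qquad\text{for all small $s$.}
\end{equation}
By Proposition~\ref{prop:generate}, the claim implies that the values $\kappa(\sigma_\star,b)$ generate $\fg$. The theorem then follows from Lemma~\ref{lem:regular}, Proposition~\ref{prop:expansion}, and Theorem~\ref{th:criterion}.

To prove \eqref{claim}, let $\varphi\in\fg^*$ annihilate $\kappa(\sigma_\star,b)$ for all $b$. By \eqref{kappa} and \eqref{alphabeta},
\begin{equation}\label{identity}
d(b)\,(w_\varphi\cdot Jw)(x_0+bt)=\frac12\int_0^bP(\varsigma,b)\,z(\varsigma)\,\de\varsigma,
\end{equation}
where
\[
z(\varsigma)=t\cdot\bigl(\partial_\sigma w_\varphi+w_{\varphi\circ\ad_\xi}\bigr)(x_0+\varsigma t).
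\]
We put $b=b_\star+s$ and regard both sides as germs at $s=0$. The space $\cY=\bigcup_N\cY_N(x,t)$ is stable under differentiation and under multiplication by polynomials. Since rigid fields are affine, $z(b)\in\cY$. For the same reason,
\[
w_\varphi\cdot Jw=(\eta_\varphi-\hat u_\varphi)\cdot J(\xi-u)\in\varphi(\chi)+\cY .
\]

Write $P(\varsigma,b)=\sum_{l<M}P_l(\varsigma)b^l$. Each $P_l$ is a polynomial near $b_\star$. If we differentiate $b^l\int_0^bP_lz$ exactly $M$ times, in every term at least one derivative falls on the integral. The $M$-th derivative of the right-hand side of \eqref{identity} therefore belongs to $\cY$. It follows that $\partial_s^M\bigl(d\,\varphi(\chi)\bigr)\in\cY$.

Since $\deg d\leq2$, this germ also belongs to $\cX_M$, so it vanishes by Proposition~\ref{prop:separate}. Then $d\,\varphi(\chi)$ is a polynomial, and lies in $\cX_N\cap\cY_N$ for large $N$. It vanishes by the same proposition. As $d(b_\star)\neq0$, we obtain $\varphi(\chi(x+st,t))=0$ for small $s$, and hence, by analyticity, on the whole part of the axis near $x$ that lies in $\Omega$. This proves \eqref{claim}.
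\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:analytic}]
The rank condition follows from Theorem~\ref{th:main}, Lemma~\ref{lem:regular}, and Proposition~\ref{prop:analytic}. By the Chow--Rashevskii Theorem \cite[Theorem~5.9]{AS}, the system is then controllable within every connected open subset of $\cS\times G$. Applying this to $\cS'\times G$, where $\cS'$ is a small rectangle, gives (1). For (2), divide the path into short arcs, and join the endpoints of each arc within a small connected neighbourhood of it. Since there is no drift, each piece can be reparametrized to take the prescribed time.
\end{proof}

\section{Examples and discussion}\label{sec_disc}\label{sec:disc}

\begin{example}[scallops and dumbbells]
Let $K$ consist of two disjoint smooth rigid bodies, joined by an actuator whose drag is neglected. The first body is fixed in the frame of the swimmer. The second undergoes a non-constant analytic family of rigid motions $R_\sigma$, with $R_0=\mathrm{id}$. For small $\sigma$ this is a deformation in our sense, with $\Phi_\sigma=\mathrm{id}+\theta\,(R_\sigma-\mathrm{id})$ and $\theta$ a cut-off around the second body. Rotations give a scallop with valves of any shape, and translations give a dumbbell.

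In particular, Theorem~\ref{th:analytic} applies to two spheres at a variable distance. By itself this swimmer only oscillates along a line. With one growing link on one of the spheres, it can attain every position and orientation in space, for almost every mounting and all admissible radii outside a discrete set.
\end{example}

\begin{example}[a squirmer with one mode]
Let $\Phi_\sigma$ be the flow of a compactly supported smooth field which is tangent to $\partial K$, is not identically zero there, and vanishes near one point of $\partial K$. The visible shape of the body never changes, and Theorem~\ref{th:main} applies. It does so even when $\xi\equiv0$, that is, when the body stirs the fluid without moving. In that case a growing link has no velocity of its own at leading order. A drag law that ignores the flow of the body would assign no force to it, so controllability is entirely due to hydrodynamic interaction.
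\end{example}

\begin{remark}
The words ``almost every'' cannot be removed. If the body and its deformation have a mirror plane containing the axis of the link, then uniqueness of Stokes flows confines the swimmer to motions that preserve this plane. For an axisymmetric body, this happens for every direction when the base point lies on the axis of symmetry. Genericity in the direction alone is therefore not enough.
\end{remark}

The four mechanisms give different vector fields and different displacements. Nevertheless, by \eqref{claim}, their leading-order brackets all span the same echo, which depends only on the body and on the line of the link. This is why the choice of the mechanism does not affect controllability in Theorem~\ref{th:main}.

Our results are qualitative. The threshold $\eps_0$ and the exceptional radii are not explicit, and they may depend on the mechanism and on the window. For a thin link a fixed stroke produces a displacement of size $O(1/|\log\eps|)$, and we make no claim about efficiency. The volume of the swimmer is not constrained, and the link changes it at the rate $\pi\eps^2\dot b$. We have not treated bodies without a rigid patch, or velocity profiles outside Definition~\ref{def:mech}. Finally, the body is kept fixed as the link becomes thin. The two-link models of \cite{GMZ}, in which every part is slender, are thus a different regime and not special cases of our theorems.

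\end{document}
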